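# Simple Regret Minimization with Dependent Contexts: An Optimal Reduction to the I.I.D. Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Most simple regret guarantees for contextual bandits assume i.i.d. contexts, whereas a physical system produces contexts that are correlated in time and may react to past rewards. We determine when this dependence costs nothing. Suppose that $T$ rounds form $K$ blocks, and that the average context law in a block, given the past, dominates $c\mu$. For linear and kernel rewards, we show how to run *any* exploration algorithm designed for $n$ i.i.d. contexts from $\mu$, reproducing the law of its whole transcript up to vanishing total variation distance. It suffices that $cT\ge(1+o(1))n$ and that $n$ and $K$ exceed an effective dimension by a large enough logarithmic factor. Minimax and instance-dependent guarantees then transfer with their leading constants. For Sobolev rewards of smoothness $s>d/2$, about $n^{d/2s}$ blocks are necessary and sufficient, and the constant $c$ is exact. For $s\le d/2$, no reduction with $T=O(n)$ exists.

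## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context, pulls an arm and receives a noisy reward. In simple regret minimization, the rewards collected during exploration do not matter. The learner is judged only by the policy that it uses afterwards.

Deshmukh et al. (2018) formulated this problem for rewards in a reproducing kernel Hilbert space (RKHS), and allowed each context to depend on the entire past. Much of the theory treats i.i.d. contexts instead. It includes uniform sampling bounds (Guan and Jiang, 2018), experimental design (Zanette et al., 2021), instance-optimal algorithms (Li et al., 2022) and trade-offs with cumulative regret (Krishnamurthy et al., 2023). How much of the i.i.d. theory survives when contexts are dependent?

There is reason to expect a loss. The confidence intervals valid under dependence (Abbasi-Yadkori et al., 2011; Durand et al., 2018) are wider than their i.i.d. versions by the square root of the information gain. For unrestricted designs this inflation is necessary (Khamaru et al., 2021; Lattimore, 2023; Hu and Simchi-Levi, 2026). Even adding correctly labelled points to an i.i.d. sample can break optimal learners (Larsen et al., 2026).

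Existing positive results concern particular procedures or processes. Deshpande et al. (2018), Khamaru et al. (2021) and Ying et al. (2023) use predictable weights to obtain asymptotically normal estimators in fixed dimension. Lin et al. (2023) allow high dimension when few coordinates are adaptive. Buyukkalayci et al. (2026) bound cumulative regret for mixing Markov contexts. Comparing whole experiments in total variation is Le Cam's approach. It has been carried out for regression with fixed or i.i.d. designs (Brown and Low, 1996; Reiß, 2008) and for autoregression (Grama and Neumann, 2006). We know of no such comparison for an unknown, reactive context process.

We make the following contributions:

1. We give one procedure that runs any i.i.d. exploration algorithm on dependent contexts, with a finite-sample guarantee.
2. We deduce that, under a coverage condition, an i.i.d. process is asymptotically the hardest one at every reward function. In particular, the information gain disappears from the simple regret.
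3. We locate, up to a factor $\log^2n$, the amount of dependence at which such a reduction becomes impossible for Sobolev rewards.

Section 2 motivates the model and Section 3 defines it. Section 4 gives the algorithm, Section 5 its guarantees and Section 6 the lower bounds. Section 7 concludes. Proofs are in the appendix.

## 2 Motivation

Deshmukh et al. (2018) consider a small satellite that selects a magnetometer using its telemetry as context. Three features of that example shape our model. Telemetry changes slowly, so it is diverse only over a long period such as an orbit. It can respond to earlier decisions and readings. Feedback is also unavailable for stretches whose timing the learner does not control.

The familiar ways of removing dependence are inadequate here. Keeping one observation per orbit wastes almost all the data, and the retained observations need not be independent. Rejection sampling requires the conditional law of each context, which is unknown.

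Simple regret permits another approach. Exploration is free, so an algorithm need not be shown the contexts that actually occur. We can draw artificial i.i.d. contexts for it, provided that we can manufacture correctly distributed rewards at those contexts from the real data.

## 3 Formal Setting

Let $\mathcal X$ be a standard Borel context space and $[A]$ the set of arms. A known feature map $\phi$ takes values in the unit ball of a separable Hilbert space $\mathcal H$. The expected reward is $f_a(x)=\langle\theta,\phi(x,a)\rangle$, where $\|\theta\|\le B$ and $B\ge1$. The *disjoint model*, with one RKHS function per arm, is $\phi(x,a)=e_a\otimes k(\cdot,x)$.

In round $t\le T$ the environment presents $x_t\in\mathcal X\cup\{\bot\}$, where $\bot$ marks a round without feedback. If $x_t\ne\bot$, the learner selects $a_t$, using fresh randomness if it wishes, and receives $r_t=f_{a_t}(x_t)+\zeta_t$.

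The $\sigma$-algebra $\mathcal F_t$ contains everything that happens before $x_{t+1}$ is drawn, including the learner's random draws. The law of $x_t$ may depend arbitrarily on $\mathcal F_{t-1}$ and $\theta$. Given $\mathcal F_{t-1},x_t,a_t$, the noise is $\mathcal N(0,1)$. Theorem 5.6 relaxes this.

After exploration the learner fixes a policy $\Omega$. Its simple regret at $x$ is $R_\Omega(x)=\max_af_a(x)-f_{\Omega(x)}(x)$.

Fix a reference probability measure $\mu$ on $\mathcal X$. A *rule* $\pi$ maps contexts to distributions on arms, and $\pi_0$ is the uniform rule. Define
$$\Sigma_\pi=\int\sum_a\pi(a|x)\,\phi(x,a)\phi(x,a)^\top d\mu(x),\qquad \Sigma=A\Sigma_{\pi_0}.$$
Thus $\Sigma_\pi\preceq\Sigma$ for every rule. For $\lambda\in(0,1]$, our effective dimension is
$$\ell(\lambda)=\max\Big\{1,\ \sup_{x,a}\langle\phi(x,a),(\Sigma+\lambda I)^{-1}\phi(x,a)\rangle\Big\}.$$
Let $q(\lambda)\ge1$ be the least dimension of a nonzero subspace within distance $\sqrt\lambda$ of every $\phi(x,a)$. We assume that it is finite; it enters the bounds only through its logarithm. If $\mathcal H$ is finite-dimensional and $\Sigma$ is invertible, we also allow $\lambda=0$.

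### 3.1 Problem Statement

An *i.i.d. algorithm* $\mathcal A$ with budget $n$ operates as follows. At step $i$ it chooses a rule $\pi_i$ from its history. It then observes $\tilde x_i\sim\mu$, $\tilde a_i\sim\pi_i(\cdot|\tilde x_i)$ and $\tilde r_i\sim\mathcal N(f_{\tilde a_i}(\tilde x_i),1)$. Finally it returns a policy. Every adaptive algorithm for i.i.d. contexts has this form.

Its *transcript* consists of these observations, its random draws and its policy. Write $\mathbb P^{\mathcal A}_\theta$ for the law of the transcript.

We want to produce, from $T$ real rounds, a transcript whose law is close to $\mathbb P_\theta^{\mathcal A}$ in total variation (TV), uniformly over $\theta$ and the context process. Any event such as $\{\sup_xR_\Omega(x)\le r\}$ then has nearly the same probability in both settings.

## 4 Algorithm

The inputs are $\mathcal A,n,\mu,B$, a block length $m$ with $T=Km$, a presumed coverage rate $c\in(0,1]$, and accuracy parameters $\varepsilon,\delta,\lambda$.

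Write $\ell=\ell(\lambda)$ and $q=q(\lambda)$. Let $P$ project onto the subspace defining $q$, which we identify with $\mathbb R^q$. Put
$$z(x,a)=P\phi(x,a),\quad\bar\theta=P\theta,\quad\bar\Sigma_\pi=P\Sigma_\pi P,\quad\Gamma=P\Sigma P+\lambda I.$$
The formula $v^\top M^{-1}v=\sup_g\langle g,v\rangle^2/g^\top Mg$ gives $z^\top\Gamma^{-1}z\le\ell$. We use the constants
$$\alpha^2=\frac{(1+20\varepsilon)n}{cT},\quad m'=\alpha^2m,\quad L=\frac{2m'A\ell}{\varepsilon},\quad p=\Big\lceil\frac{\log2q}{\varepsilon}\Big\rceil,$$
$$\eta=\frac{\varepsilon}{pL},\qquad\beta=\frac{\delta}{Bn^2},\qquad\tau=\Big\lceil\frac{\varepsilon n}{A}\Big\rceil.$$
Assumption A II below ensures $\alpha\le1$. The Schatten norm is $\|D\|_{2p}=(\operatorname{tr}(DD^\top)^p)^{1/2p}$. Each occurrence of $g$ in the algorithms is a fresh standard normal variable.

### 4.1 Extracting Gaussian Samples

Call $G\sim\mathcal N(V\bar\theta,V)$ a *Gaussian sample of information $V$*. It is the sufficient statistic of a fixed design with Gram matrix $V$. The first routine produces such a sample, with prescribed information, from a design that it cannot control.

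**Algorithm 1: Extract$(\pi,N)$**

1. Set $\Lambda=\bar\Sigma_\pi+\lambda I$, $N'=(1+2\varepsilon)N$, $F=\eta N'$, and $D=0$, $Z=0$, $Q=0$.
2. *Feed.* Take the largest $h\in[0,F]$ with $\|D+hI\|_{2p}\le1$. Set $D\leftarrow D+hI$ and $F\leftarrow F-h$.
3. If $F=0$ and $\|D\|_{2p}\le\beta$, go to step 7.
4. Play $\pi$ for one block. Each round with feedback gives a *row*
$$(\psi,y)=\big(\alpha\Lambda^{-1/2}z(x_t,a_t),\ \alpha r_t+\sqrt{1-\alpha^2}\,g\big).$$
Append the dummy rows $(\sqrt{m'\lambda}\,\Lambda^{-1/2}e_j,\ g)$ for $j=1,\dots,q$.
5. For each row set $w=D^\top\psi$, $Z\leftarrow Z+wy$ and $Q\leftarrow Q+ww^\top$.
6. With $S=\sum\psi\psi^\top$ over this block, set $D\leftarrow(I-\eta S)D$. Go to step 2.
7. Draw $\xi\sim\mathcal N(0,(1+2\varepsilon)N'I-Q)$. Return $G=(N/N')\Lambda^{1/2}(Z+\xi)$ and the information $N\Lambda$.

The matrix $D$ records signal that has been requested but not yet collected. Step 6 is a form of the residual recursion of Deshpande et al. (2018). Step 7 completes the quadratic variation, a classical device in martingale theory; see Ying et al. (2023) for variance stabilization in adaptive regression. Step 2 is what makes the routine efficient. It requests signal only as fast as the contexts supply it, so that the variance is nearly optimal in all directions at once.

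We will always have $\pi\ge\varepsilon\pi_0$, and hence $\Lambda\succeq\varepsilon\Gamma/A$. With $\vartheta=\Lambda^{1/2}\bar\theta$, every row satisfies
$$y=\langle\psi,\vartheta\rangle+e+\chi,$$
where $\chi$ is conditionally standard normal and $e$ is an approximation error. A real row has $|\psi|^2\le\alpha^2A\ell/\varepsilon$ and $|e|\le\alpha B\sqrt\lambda$. The $j$th dummy row has $e=-\sqrt{m'\lambda}\,\bar\theta_j$. Therefore $|\vartheta|\le2B$, and in every block
$$S\preceq LI,\qquad\sum e^2\le2m'\lambda B^2.\tag{1}$$

### 4.2 Contextual-Reservoir Algorithm

The main algorithm keeps a Gaussian sample as a reservoir and splits artificial rewards off it. It refills the reservoir by playing, on the real contexts, the rules that $\mathcal A$ has just used.

**Algorithm 2: Contextual-Reservoir**

1. Set $(G,V)\leftarrow$ Extract$(\pi_0,3A\tau)$.
2. For $i=1,\dots,n$:
   - Obtain $\pi_i$ from $\mathcal A$. Draw $\tilde x_i\sim\mu$ and $\tilde a_i\sim\pi_i(\cdot|\tilde x_i)$. Put $z_i=z(\tilde x_i,\tilde a_i)$.
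   - Report failure unless $V-z_iz_i^\top\succ0$.
   - Give $\mathcal A$ the pair $(\tilde x_i,\tilde a_i)$ and the reward
   $$\tilde r_i=z_i^\top V^{-1}G+(1-z_i^\top V^{-1}z_i)^{1/2}g.$$
   - Set $G\leftarrow G-z_i\tilde r_i$ and $V\leftarrow V-z_iz_i^\top$.
   - If $i<n$ and $\tau$ divides $i$, let $\bar\pi$ be the average of the last $\tau$ rules. Add to $(G,V)$ the output of Extract$\big((1-\varepsilon)\bar\pi+\varepsilon\pi_0,\ \frac{1+\varepsilon}{1-\varepsilon}\tau\big)$.
3. Return the transcript of $\mathcal A$.

The algorithm also reports failure if it needs more than $K$ blocks.

Splitting a Gaussian statistic is known as data fission (Leiner et al., 2025), and Chandak et al. (2026) use it in linear bandits. Serving a base algorithm from stored feedback resembles the queue reduction of Joulani et al. (2013).

### 4.3 Comparison with Least Squares

Passing the real data directly to $\mathcal A$ can fail, by the mechanism used in Lattimore (2023). Consider one arm with linear rewards on $\mathbb R^d$. Odd rounds cycle through $e_1,\dots,e_d$, so each is seen $N=T/2d$ times, with $N$ even. Even rounds give no feedback until time $T/2$. Afterwards they show $v=(e_1+u)/\sqrt2$, where $u\perp e_1$ is the unit vector along the least squares error in coordinates $2,\dots,d$ at time $T/2$.

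The final Gram matrix is $NI+(T/4)vv^\top$. Let $\bar\zeta\in\mathbb R^d$ contain the average noise of the odd rounds at each basis vector. The least squares estimate of $\theta_1$ has bias
$$-\frac d{d+2}\,\mathbb E\big[v_1\langle v,\bar\zeta\rangle\big]\sim-\sqrt{\frac d{8N}}\qquad(d\to\infty).$$
The odd rounds alone give error $N^{-1/2}$. Here the harmful rounds are easy to recognize, but in general they can be mixed with the others and lie in the support of $\mu$.

## 5 Learning Theoretic Analysis

We use two assumptions.

**A I (coverage).** Whatever the learner does, there are $\mathcal F_{(k-1)m}$-measurable variables $c_k\in[0,1]$ with $K^{-1}\sum_kc_k\ge c$ such that, for all measurable $E\subseteq\mathcal X$,
$$\frac1m\sum_{t=(k-1)m+1}^{km}\mathbb P(x_t\in E\mid\mathcal F_{(k-1)m})\ge c_k\,\mu(E).$$

**A II (budget).** We have $0<\varepsilon\le1/100$, $0<\delta\le1/2$, $cT\ge(1+20\varepsilon)n$ and
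$$\min\{n,cK\}\ge50\,\Theta,\qquad\Theta:=\varepsilon^{-5}A^2\ell\,\log(2q)\log(Bn/\delta).$$

Assumption A I requires neither stationarity nor mixing. It holds with $m=1$ when every conditional context law dominates $c\mu$. It also allows contexts that stay constant within a block, and long unannounced stretches with $c_k=0$.

For the analysis, we let Algorithm 1 continue after round $T$ on *artificial blocks*. Such a block consists of the $q$ rows $(\sqrt{m'}e_j,\sqrt{m'}\vartheta_j+g)$. It has $S=m'I$ and no approximation error.

The *progress* of a block is
$$u=1-\|(I-\eta S)D\|_{2p}/\|D\|_{2p}.$$

**Lemma 5.1 (Progress).** Every block has $0\le u\le\eta L$. Over the blocks of one call to Extract,
$$\sum u\le(1+\varepsilon)\eta N'+\log(1/\beta)+2.$$
Under A I, if real block $k$ is played, then
$$\mathbb E[u\mid\mathcal F_{(k-1)m}]\ge(1-\varepsilon)\eta m'c_k.$$

An artificial block has $u=\eta m'$, so every continued call ends within a bounded number of blocks.

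**Lemma 5.2 (Output of Extract).** For every context process, $Q\preceq(1+\varepsilon)N'I$. Conditionally on the past at the start of the call,
$$\mathrm{TV}\big(G,\ \mathcal N(N\Lambda\bar\theta,N\Lambda)\big)\le\frac{\beta B}{\eta\sqrt{\varepsilon N}}+\sqrt{\frac{1+\varepsilon}{4\varepsilon}}\;\mathbb E\Big(\sum e^2\Big)^{1/2}.$$

These lemmas lead to the main result.

**Theorem 5.3.** Assume A II and put $\rho=2B\varepsilon^{-1}\sqrt{A\lambda n/c}$. The following hold for every i.i.d. algorithm $\mathcal A$ with budget $n$ and every $\|\theta\|\le B$.

(a) For every context process and every set $E$ of transcripts,
$$\mathbb P(\text{Algorithm 2 returns a transcript in }E)\le\mathbb P^{\mathcal A}_\theta(E)+2\delta+\rho.$$

(b) Under A I, the output of Algorithm 2 is within TV distance $3\delta+\rho$ of $\mathbb P_\theta^{\mathcal A}$. Failure counts as a separate outcome.

By (a), a mistaken choice of $\mu$, $m$ or $c$ can cause a reported failure, but can hardly increase the probability of returning a bad policy. For linear rewards with $\Sigma$ invertible, we may take $\lambda=0$. Then $\rho=0$, and $\delta$ can be exponentially small in $\min\{n,cK\}$.

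Say that the model has *exponent* $\kappa\in[0,1)$ if $\ell(\lambda)=O(\lambda^{-\kappa})$ and $\log q(\lambda)=O(\log(1/\lambda))$ as $\lambda\to0$. Appendix C verifies the following cases, the last two in the disjoint model.

- Finite-dimensional features with $\Sigma$ invertible have $\kappa=0$.
- Suppose that $x\mapsto k(\cdot,x)$ is $\gamma$-Hölder on a compact $\mathcal X\subset\mathbb R^d$, and that balls of radius $r\le1$ centred in $\mathcal X$ have $\mu$-mass at least a constant times $r^d$. Then $\kappa=d/(d+2\gamma)$ is an exponent.
- The Sobolev space $H^s([0,1]^d)$ with $s>d/2$ and uniform $\mu$ has $\kappa=d/2s$. This includes all Matérn kernels.

In asymptotic statements, $A,B,c,\mu$ and $\phi$ are fixed.

**Corollary 5.4 (I.i.d. contexts are the hardest).** Suppose the model has exponent $\kappa$ and $m\log^2T=o(T^{1-\kappa})$. Then, for some $n=(1-o(1))cT$, the output of Algorithm 2 is within TV distance $o(1)$ of $\mathbb P_\theta^{\mathcal A}$. This is uniform over $\mathcal A$, over $\theta$ and over processes satisfying A I.

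Conversely, there is an i.i.d. process satisfying A I on which every learner can be imitated, up to $o(1)$ in TV, by an i.i.d. algorithm with budget $(1+o(1))cT$.

The comparison holds at each $\theta$, for every loss with values in $[0,1]$. It therefore preserves any gain that $\mathcal A$ obtains by adapting to gaps, including gaps that vary with the context. Even for uniform sampling it gives the following bound.

**Corollary 5.5 (Simple regret without information gain).** Assume A I and the conditions of Corollary 5.4, and fix $\delta\in(0,1/2]$. Let
$$\sigma_T(x)^2=\max_a\Big\langle\phi(x,a),\Big(\frac{cT}A\Sigma+B^{-2}I\Big)^{-1}\phi(x,a)\Big\rangle.$$
There are a learner and an absolute constant $C$ such that, for every $x$,
$$\mathbb P\Big(R_\Omega(x)>C\sigma_T(x)\sqrt{\log(2A/\delta)}\Big)\le\delta+o(1).$$
In the disjoint model with $A\ge2$, every learner has $R_\Omega(x)\ge\sigma_T(x)/(2\sqrt A)$ with probability at least $1/4$ on some instance satisfying A I.

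For Sobolev rewards, $\sigma_T(x)=O(T^{-(2s-d)/4s})$ for every $s>d/2$.

We can compare this with Theorem 5.3 of Deshmukh et al. (2018). That theorem requires features in a subspace of finite dimension $d^*$, with a conditional eigenvalue bound in every round. Its confidence widths carry an extra factor, bounded there by order $\sqrt{d^*\log T}$. Its proof also applies an eigenvalue bound for the full context sequence to the subsequence assigned to each arm, although arms are chosen after the context is seen. We do not use that step.

Finally, the real noise need not be Gaussian.

**Theorem 5.6 (General noise).** Suppose that $\zeta_t$ has conditional mean zero, conditional variance at most $1$ and conditional fourth moment at most $\nu$. Modify step 7 of Algorithm 1 as in Appendix D. Then Theorem 5.3 holds with its error terms doubled and increased by
$$C(B,\nu)\,\frac{A^3\ell}{c\,\varepsilon^4\sqrt T}.$$
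The reference law $\mathbb P_\theta^{\mathcal A}$ still has Gaussian noise.

Thus the first part of Corollary 5.4 and the upper bound of Corollary 5.5 hold for arbitrary conditionally $1$-sub-Gaussian noise when $\kappa<1/2$.

## 6 Lower Bounds and Discussion

Theorem 5.3 asks for enough rounds and enough blocks. Both requirements are real.

Consider the disjoint model on $[0,1]^d$ with $A\ge2$, uniform $\mu$, and continuous rewards in a ball of $H^s$. Fix $c\in(0,1)$, and let $T$ and $K$ depend on $n\to\infty$. Say that *simulation is possible* if the transcript of every i.i.d. algorithm with budget $n$ can be reproduced up to $o(1)$ in TV, uniformly over reward functions and processes satisfying A I.

**Theorem 6.1 (Threshold).**

(a) If $s>d/2$, $\liminf cT/n>1$ and $K/(n^{d/2s}\log^2n)\to\infty$, then simulation is possible.

(b) For any $s>0$, simulation is impossible if $\limsup cT/n<1$ or if $K=O(n^{d/2s})$.

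When $n$ is proportional to $T$, the critical block length is therefore $T^{1-d/2s}$, up to a factor $\log^2T$. When $s\le d/2$, even $m=1$ permits no simulation with $T=O(n)$. So, within the Sobolev scale, a reduction without loss exists exactly for the spaces that have a reproducing kernel.

The same block length is critical for the simple regret at a single context.

**Proposition 6.2.** Let $s>d/2$. Draw one uniform context per block, independently, and repeat it throughout the block. For every $x$ and every learner, some reward function in the ball gives $R_\Omega(x)\ge bK^{-(2s-d)/2d}$ with probability at least $1/4$. Here $b>0$ depends only on $s$, $d$ and the ball.

This exceeds the order $T^{-(2s-d)/4s}$ of Corollary 5.5 precisely when $m\gg T^{1-d/2s}$.

The results have limitations. The learner must specify $\mu$, sample from it and evaluate $\bar\Sigma_\pi$. We have not optimized computation or the factor $\varepsilon^{-5}A^2$, and we report no experiments. The logarithmic gap in Theorem 6.1 remains open.

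## 7 Conclusion

Under coverage, $T$ rounds with dependent contexts are worth $cT$ i.i.d. rounds for every pure exploration task, once the number of blocks sufficiently exceeds the effective dimension. For Sobolev rewards, this condition is necessary up to logarithms. Within that range, simple regret algorithms can be designed and analyzed for i.i.d. contexts and then deployed through a single reduction.

## A Analysis of the Extraction Routine

By (1), $0\preceq\eta S\preceq(\varepsilon/p)I$. Hence step 6 does not increase $\|D\|_{2p}$, step 2 is well defined, and $\|D\|_{\rm op}\le\|D\|_{2p}\le1$ throughout. Write $D^+=(I-\eta S)D$.

### A.1 Proof of Lemma 5.1

Since $\|D-D^+\|_{2p}\le\eta L\|D\|_{2p}$, we have $u\in[0,\eta L]$.

**Total progress.** If a feed leaves $F>0$, then $\|D\|_{2p}=1$, by continuity and the maximality of $h$. Suppose that the feeds before and after a block both leave $F>0$. The latter feed $h$ satisfies
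$$1=\|D^++hI\|_{2p}\le1-u+hq^{1/2p}\le1-u+(1+\varepsilon)h.$$
The feeds sum to at most $\eta N'$, so these blocks contribute at most $(1+\varepsilon)\eta N'$.

At most one other block is played with $F>0$, and it contributes at most $1$. Once $F=0$, each block multiplies $\|D\|_{2p}$ by $1-u\le e^{-u}$. The norm still exceeds $\beta$ when the last block starts. These blocks therefore contribute at most $\log(1/\beta)+1$.

**Expected progress.** The Lieb–Thirring inequality states that $\operatorname{tr}(XYX)^p\le\operatorname{tr}(X^{2p}Y^p)$ for $X,Y\succeq0$ and integers $p\ge1$. Put $W=(DD^\top)^p/\operatorname{tr}(DD^\top)^p$. This matrix is positive semidefinite, has trace one and is known before the block starts.

For $0\le s\le L$,
$$(1-\eta s)^{2p}\le e^{-2p\eta s}\le1-2p(1-\varepsilon)\eta s.$$
Consequently,
$$1-2pu\le(1-u)^{2p}\le\operatorname{tr}\big((I-\eta S)^{2p}W\big)\le1-2p(1-\varepsilon)\eta\operatorname{tr}(SW).$$
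Thus $u\ge(1-\varepsilon)\eta\operatorname{tr}(SW)$. The rule $\pi$ is fixed during the block, so A I gives
$$\mathbb E[S\mid\mathcal F_{(k-1)m}]\succeq m'\Lambda^{-1/2}(c_k\bar\Sigma_\pi+\lambda I)\Lambda^{-1/2}\succeq m'c_kI.$$
Taking the trace against $W$ finishes the proof. ∎

### A.2 Proof of Lemma 5.2

Let the call use $r$ blocks. Set $D_0^+=0$, and let $D_j=D_{j-1}^++h_jI$ be the matrix after the $j$th feed, for $j\le r+1$. Then $\sum_jh_j=\eta N'$ and $\|D_{r+1}\|_{\rm op}\le\beta$.

**Variance.** We have
$$D_j^\top D_j-(D_{j-1}^+)^\top D_{j-1}^+=h_j(D_j+D_j^\top)-h_j^2I\preceq2h_jI,$$
$$D_j^\top D_j-(D_j^+)^\top D_j^+=D_j^\top(2\eta S_j-\eta^2S_j^2)D_j\succeq(2-\varepsilon)\eta D_j^\top S_jD_j.$$
Since $Q=\sum_jD_j^\top S_jD_j$, telescoping gives $(2-\varepsilon)\eta Q\preceq2\eta N'I$. Hence $Q\preceq(1+\varepsilon)N'I$.

**Signal.** From $\eta S_jD_j=D_j-D_j^+$ we obtain $\sum_jD_j^\top S_j=N'I-D_{r+1}^\top/\eta$. Therefore
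$$Z=N'\vartheta+Y+b,\qquad Y=\sum w\chi,\qquad b=\sum we-D_{r+1}^\top\vartheta/\eta,$$
where the sums run over rows. The bound on $Q$ yields
$$|b|\le\frac{2\beta B}\eta+\Big((1+\varepsilon)N'\sum e^2\Big)^{1/2}.\tag{2}$$

**Distribution.** Each weight $w$ is known before its noise $\chi$ is drawn. For $v\in\mathbb R^q$, the running value of $\exp(\mathrm i\langle v,Y\rangle+v^\top Qv/2)$ is therefore a bounded martingale with mean one. With $\Xi=(1+2\varepsilon)N'$,
$$\mathbb Ee^{\mathrm i\langle v,Y+\xi\rangle}=e^{-\Xi|v|^2/2}\,\mathbb Ee^{\mathrm i\langle v,Y\rangle+v^\top Qv/2}=e^{-\Xi|v|^2/2}.$$
So $Z-b+\xi$ has exactly the law $\mathcal N(N'\vartheta,\Xi I)$. Multiplication by $(N/N')\Lambda^{1/2}$ maps this law to $\mathcal N(N\Lambda\bar\theta,N\Lambda)$.

Given the rows, $Z+\xi$ and $Z-b+\xi$ are Gaussian with a common covariance that is at least $\varepsilon N'I$. Their conditional TV distance is at most $|b|/(2\sqrt{\varepsilon N'})$. Averaging and using (2) proves the lemma. ∎

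## B Analysis of the Reservoir

### B.1 Two Lemmas

**Lemma B.1 (Splitting).** Let $G\sim\mathcal N(V\bar\theta,V)$ with $V\succ zz^\top$, and let
$$\tilde r=z^\top V^{-1}G+(1-z^\top V^{-1}z)^{1/2}g.$$
Then $\tilde r\sim\mathcal N(z^\top\bar\theta,1)$, and $G-z\tilde r$ is an independent Gaussian sample of information $V-zz^\top$.

*Proof.* The variables are jointly Gaussian with the stated means. Also $\operatorname{Var}\tilde r=1$ and $\operatorname{Cov}(G,\tilde r)=z$. Hence $G-z\tilde r$ is uncorrelated with $\tilde r$ and has covariance $V-zz^\top$. ∎

**Lemma B.2 (Consumption).** Run any i.i.d. algorithm with any reward function. With probability at least $1-\delta$, for all $i\le n$,
$$\sum_{j\le i}z_jz_j^\top\preceq(1+\varepsilon)\sum_{j\le i}\bar\Sigma_{\pi_j}+\frac\ell\varepsilon\log\frac q\delta\;\Gamma.$$

*Proof.* Put $M_j=\ell^{-1}\Gamma^{-1/2}z_jz_j^\top\Gamma^{-1/2}$, so that $0\preceq M_j\preceq I$. Let $\mathbb E_j$ condition on the history up to the choice of $\pi_j$. Then
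$$\log\mathbb E_je^{\varepsilon M_j}\preceq(e^\varepsilon-1)\mathbb E_jM_j.$$
By Tropp (2011, Section 2), this inequality implies that
$$\operatorname{tr}\exp\Big(\sum_{j\le i}\big(\varepsilon M_j-(e^\varepsilon-1)\mathbb E_jM_j\big)\Big)$$
is a positive supermartingale starting at $q$. By Ville's inequality, it stays below $q/\delta$ with probability at least $1-\delta$. The claim follows from $(e^\varepsilon-1)/\varepsilon\le1+\varepsilon$. ∎

### B.2 Proof of Theorem 5.3

**Parameters.** Assumption A II gives $n\ge40m'\Theta$, $n\ge50\Theta$ and $\tau\le2\varepsilon n/A$. The number of calls to Extract is at most $J:=2A/\varepsilon$. Their arguments satisfy $N\ge\tau$ and
$$\sum N\le3A\tau+\frac{1+\varepsilon}{1-\varepsilon}n\le(1+9\varepsilon)n.$$
Moreover, $1/\eta\le4m'A\ell\varepsilon^{-3}\log2q$ and $\log(1/\beta)+2\le4\log(Bn/\delta)$. Substitution gives
$$J\le n,\qquad\frac1\eta\le n,\qquad\varepsilon\tau\ge1,\qquad\frac\ell\varepsilon\log\frac q\delta\le\tau,\tag{3}$$
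$$\frac J\eta\Big(\log\frac1\beta+2\Big)+\frac L\varepsilon\log\frac1\delta\le33\,\varepsilon m'\Theta\le\varepsilon n.\tag{4}$$

**The ideal run.** Replace every output of Extract by a fresh, exact Gaussian sample of information $N\Lambda$. By Lemma B.1 and induction, the reservoir has law $\mathcal N(V\bar\theta,V)$ given the current transcript. Until failure, that transcript evolves as an i.i.d. run with parameter $\bar\theta$.

The first call deposits information at least $3\tau\Gamma$. Each refill deposits at least $(1+\varepsilon)\sum\bar\Sigma_{\pi_j}$, summed over the preceding $\tau$ steps. At any step, at most $\tau$ rules have not yet been accounted for by a refill, and each has $\bar\Sigma_{\pi_j}\preceq\Gamma$. On the event of Lemma B.2, (3) therefore gives
$$V-z_iz_i^\top\succeq3\tau\Gamma-(1+\varepsilon)\tau\Gamma-\tau\Gamma\succ0.$$
The ideal run is thus within $\delta$ of $\mathbb P^{\mathcal A}_{\bar\theta}$.

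Mean rewards under $\theta$ and $\bar\theta$ differ by at most $B\sqrt\lambda$. The chain rule for relative entropy and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P^{\mathcal A}_{\bar\theta},\mathbb P^{\mathcal A}_\theta)\le B\sqrt{n\lambda}/2.$$

**The continued run.** Now run Algorithm 2 on the real process, followed by artificial blocks if needed. Record the outputs of Extract and the steps of $\mathcal A$ in order.

Given the earlier record, each step of $\mathcal A$ has the same law as in the ideal run. The conditional law of an output of Extract is a mixture, over real pasts, of laws covered by Lemma 5.2. All of these have the same Gaussian target, since $\pi$ and $N$ are functions of the record.

The TV distance between two sequential laws is at most the expected sum of the TV distances between their conditional laws. By (1), all squared approximation errors sum to at most $2Km'\lambda B^2\le2.4\,n\lambda B^2/c$. Using (3) and Cauchy–Schwarz over the calls, the continued and ideal runs differ by at most
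$$\beta Bn^2+\sqrt{\frac{1+\varepsilon}{4\varepsilon}\cdot\frac{2A}\varepsilon\cdot\frac{2.4\,n\lambda B^2}c}\le\delta+0.6\rho.$$
Since $B\sqrt{n\lambda}/2\le0.4\rho$, the continued run is within $2\delta+\rho$ of $\mathbb P_\theta^{\mathcal A}$. Whenever Algorithm 2 returns a transcript, the continued run returns the same one. This proves (a).

**Running time.** For (b), it remains to show that artificial blocks are needed with probability at most $\delta$.

Let $u_k$ be the progress of real block $k$, or zero if that block is not played. Put $\bar u_k=\mathbb E[u_k\mid\mathcal F_{(k-1)m}]$. Since $u_k\in[0,\eta L]$, convexity gives
$$\mathbb E\big[e^{-\varepsilon u_k/(\eta L)}\mid\mathcal F_{(k-1)m}\big]\le\exp\big(-(1-e^{-\varepsilon})\bar u_k/(\eta L)\big).$$
Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta$,
$$\sum_ku_k\ge(1-\varepsilon/2)\sum_k\bar u_k-\frac{\eta L}\varepsilon\log\frac1\delta.$$
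Suppose that this holds and that all $K$ blocks are played. We have $m'cK=(1+20\varepsilon)n$. Both bounds of Lemma 5.1, together with (4), then give
$$(1-\varepsilon/2)(1-\varepsilon)(1+20\varepsilon)\le(1+\varepsilon)(1+2\varepsilon)(1+9\varepsilon)+\varepsilon.$$
For $\varepsilon\le1/100$, the left side is at least $1+18\varepsilon$ and the right side is at most $1+14\varepsilon$. This contradiction proves (b). ∎

## C Simple Regret Analysis

### C.1 Exponents of Kernels

The finite-dimensional case is immediate. In the disjoint model, $\ell(\lambda)$ is the larger of $1$ and
$$\sup_{x,f}\frac{f(x)^2}{\|f\|_{L^2(\mu)}^2+\lambda\|f\|_k^2}.$$

For a $\gamma$-Hölder feature map, averaging over a ball of radius $r$ gives
$$f(x)^2\le C\big(r^{-d}\|f\|^2_{L^2(\mu)}+r^{2\gamma}\|f\|_k^2\big).$$
Taking $r=\lambda^{1/(d+2\gamma)}$ gives the stated exponent. The features at the points of a net of mesh proportional to $\lambda^{1/2\gamma}$ span an admissible subspace. Hence $q(\lambda)$ is polynomial in $1/\lambda$.

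For $H^s$ with $s>d/2$, scale the norm so that $k(x,x)\le1$. The Gagliardo–Nirenberg inequality
$$\|f\|_\infty\le C\|f\|_{L^2}^{1-d/2s}\|f\|_{H^s}^{d/2s}$$
and Young's inequality give $\ell(\lambda)=O(\lambda^{-d/2s})$. The space embeds in a Hölder space, so its feature map is Hölder and $q(\lambda)$ is again polynomial.

### C.2 Proof of Corollary 5.4

Take $\varepsilon=\delta=1/\omega$ and $\lambda=1/(\omega^4n)$, with $100\le\omega\le n$. Then
$$3\delta+\rho=O(1/\omega),\qquad\Theta=O(\omega^9n^\kappa\log^2n).\tag{5}$$
Let $n=\lfloor cT/(1+20\varepsilon)\rfloor$. Assumption A II holds if $\omega\to\infty$ slowly enough, and Theorem 5.3(b) applies.

For the converse, let each context independently be drawn from $\mu$ with probability $c$, and equal $\bot$ otherwise. Call this the *thinned process*. It satisfies A I for every $m$. With probability $1-o(1)$, it has at most $cT+T^{2/3}$ rounds with feedback. An i.i.d. algorithm with that budget imitates any learner by inserting the rounds without feedback itself. ∎

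### C.3 Proof of Corollary 5.5

Let $\mathcal A$ always use $\pi_0$, fit ridge regression with penalty $B^{-2}$ and return the greedy policy. Let $\hat S$ be its Gram operator and put $M=\hat S+B^{-2}I$.

Its design is independent of its noise. Given the design, the error at a feature $\phi$ is Gaussian, with absolute mean and standard deviation both at most $\langle\phi,M^{-1}\phi\rangle^{1/2}$.

We use the following form of the operator Bernstein inequality (Rudi et al., 2015). Suppose that $n$ i.i.d. vectors in the unit ball have second moment $\Sigma_0$ and satisfy $\langle\phi,(\Sigma_0+tI)^{-1}\phi\rangle\le\ell'$, with $\ell'\ge1$ and $0<t\le\|\Sigma_0\|$. If $\ell'\log(n/t)=o(n)$, then with probability $1-o(1)$,
$$\hat S/n+tI\succeq\tfrac12(\Sigma_0+tI).$$
Apply this with $\Sigma_0=\Sigma/A$, $t=1/(nB^2)$ and $\ell'=O(n^\kappa)$. The regret is at most twice the largest estimation error among the arms. A Gaussian tail bound, a union bound over arms and Corollary 5.4 give the upper bound.

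For the lower bound, use the thinned process. We may assume $\sigma_T(x)>0$. Put $M_0=cT\Sigma/A+B^{-2}I$ and
$$\theta_\pm=\pm\frac{M_0^{-1}\phi(x,1)}{2\sqrt A\,\sigma_T(x)}.$$
Then $\langle\theta_\pm,M_0\theta_\pm\rangle=1/(4A)$, so $\|\theta_\pm\|\le B$. Arm 1 has mean $\pm\sigma_T(x)/(2\sqrt A)$ at $x$, and the other arms have mean zero.

The relative entropy between the two observation laws is at most $2cT\langle\theta_+,\Sigma\theta_+\rangle\le1/2$, so their TV distance is at most $1/2$. Under one of them, the decision whether to use arm 1 at $x$ is wrong with probability at least $1/4$. ∎

## D General Noise: Proof of Theorem 5.6

**The modification.** Predict each reward by $\hat r_t=\langle\theta_t,\phi(x_t,a_t)\rangle$. Here $\theta_1=0$, and $\theta_{t+1}$ is the projection of
$$\theta_t+T^{-1/2}(r_t-\hat r_t)\phi(x_t,a_t)$$
onto the ball of radius $B$. Rounds without feedback are skipped. Let $d_t=f_{a_t}(x_t)-\hat r_t$, so that $|d_t|\le2B$. Then
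$$\mathbb E\|\theta_{t+1}-\theta\|^2\le\mathbb E\|\theta_t-\theta\|^2-\frac2{\sqrt T}\mathbb Ed_t^2+\frac{4B^2+1}T,$$
which gives $\sum_t\mathbb Ed_t^2\le3B^2\sqrt T$.

Define $\hat Q$ like $Q$, but multiply the term of each real row by $(y-\alpha\hat r_t)^2=(\chi+\alpha d_t)^2$. In step 7, draw $\xi$ with covariance equal to the positive part of $\Xi I-\hat Q$, where $\Xi=(1+2\varepsilon)N'$.

**One call.** Only the last part of the proof of Lemma 5.2 used Gaussianity. Put $v=\varepsilon N'$. Let $\bar Q=\sum\varsigma^2ww^\top$, where $\varsigma^2\le1$ is the conditional variance of the row's noise. Then $\bar Q\preceq(\Xi-v)I$.

Use the Skorokhod embedding for martingale differences (Hall and Heyde, 1980, Appendix I). On an enlarged space, each $\chi$ is the value of a fresh Brownian motion at a stopping time $\mathsf t$. This time has conditional mean $\varsigma^2$ and conditional second moment at most $C(\nu)$. For dummy and artificial rows take $\mathsf t=1$.

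Concatenate these paths with weights $w$. The result is a continuous martingale with terminal value $Y$ and quadratic variation $Q^\circ=\sum\mathsf t\,ww^\top$. Stop it if the top eigenvalue of its quadratic variation reaches $\Xi-v/2$, and call the stopped values $Y^*$ and $Q^*$. The exponential martingale argument of Appendix A.2 shows that $Y^*$, plus a conditionally independent $\mathcal N(0,\Xi I-Q^*)$ vector, has exactly the law $\mathcal N(0,\Xi I)$.

Let $\Delta=\|Q^\circ-\bar Q\|_F+\|\hat Q-\bar Q\|_F$. If $\Delta<v/2$, no stopping occurs, and both $\Xi I-Q^\circ$ and $\Xi I-\hat Q$ are at least $(v/2)I$. Devroye et al. (2018) prove that
$$\mathrm{TV}(\mathcal N(0,C_1),\mathcal N(0,C_2))\le\tfrac32\|C_1^{-1/2}C_2C_1^{-1/2}-I\|_F.$$
Given the rows and paths, the actual and exact outputs are therefore within $|b|/\sqrt{2v}+3\Delta/v$. This bound is trivial when $\Delta\ge v/2$. So Lemma 5.2 holds with its right side multiplied by $\sqrt2$ and increased by $3\mathbb E\Delta/v$.

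**Summing over calls.** Only real rows contribute to $\Delta$, and each has $\|ww^\top\|_F\le\alpha^2A\ell/\varepsilon$. The coefficients $\mathsf t-\varsigma^2$ and $\chi^2-\varsigma^2+2\alpha\chi d_t$ are martingale differences with second moments at most $C(B,\nu)$. The remaining coefficient is $\alpha^2d_t^2$. Orthogonality of martingale differences and the bound on $\sum_t\mathbb Ed_t^2$ give, unconditionally,
$$\mathbb E\Delta\le C(B,\nu)\,\alpha^2A\ell\sqrt T/\varepsilon.$$
Finally, $v\ge\varepsilon^2n/A$, $\alpha^2\le1.2\,n/(cT)$, and there are at most $2A/\varepsilon$ calls. The additional errors sum to the stated amount. The rest of Appendix B is unchanged. ∎

## E Lower Bounds

### E.1 Proof of Theorem 6.1

Part (a) follows from Theorem 5.3(b) and (5), with $\kappa=d/2s$ and $\omega\to\infty$ slowly.

For (b), all arms except the first have mean zero. Let $\mathcal A$ always pull arm 1 and report the sign of its average reward. It is deciding whether arm 1 is the best constant policy under $\mu$. In each case, we give two equally likely hypotheses on which every learner errs more often than $\mathcal A$, by a fixed margin. This rules out simulation.

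**Too few rounds.** Take $f_1\equiv\pm n^{-1/2}$ and the thinned process. Algorithm $\mathcal A$ errs with probability $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. For some fixed $\gamma<1$, a learner sees at most $\gamma n$ rewards with probability $1-o(1)$. Its average error is then at least $\Phi(-\sqrt\gamma)-o(1)$.

**Too few blocks.** We correlate a rough design with the reward function, in the spirit of Robins et al. (2009). Sequential selection lets us hide the sign exactly.

Choose $\gamma\in(0,1/2]$ with $(1-\gamma)/(1+\gamma)\ge c$. Partition the cube into $H=M^d$ equal cells, with $4K/\gamma\le H=O(K)$. Under hypothesis $\sigma\in\{-1,1\}$, a uniformly random set of $\lfloor(1+\gamma)H/2\rfloor$ cells receives sign $\sigma$, and the others receive $-\sigma$. Each sign occurs at least $K$ times.

Let $\omega_j$ be the sign of the cell with corner $j/M$, and set
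$$f_1(x)=bM^{-s}\sum_j\omega_j\varphi(Mx-j).$$
Here $\varphi\ge0$ is a fixed smooth function supported in $(0,1)^d$, with integral one. The sum has $H^k$ norm $O(M^k)$ for integers $k\ge0$, and hence $H^s$ norm $O(M^s)$ by interpolation. So $f_1$ lies in the ball for a small constant $b>0$.

We have $\sigma\int f_1\,d\mu\ge\gamma bM^{-s}/2$. Since $K=O(n^{d/2s})$, this is at least a constant times $n^{-1/2}$. By the Berry–Esseen theorem, the error probability of $\mathcal A$ is eventually below $1/2$ by a fixed margin.

The environment selects one cell per block, and draws all contexts of the block uniformly from it. Suppose that $v$ distinct cells have been selected so far.

- With probability $v/H$, it selects one of those cells uniformly.
- Otherwise it draws a fair sign, and selects uniformly among the unvisited cells with that sign.

Every cell has conditional probability at least $(1-\gamma)/((1+\gamma)H)\ge c/H$. Hence A I holds for every realization of $f_1$.

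Reveal the selected cells and their signs to the learner. Suppose inductively that, given these and $\sigma$, the remaining signs are uniformly arranged. If $U$ unvisited cells have a given sign, the probability of selecting a specified unvisited cell and finding that sign is
$$\Big(1-\frac vH\Big)\cdot\frac12\cdot\frac U{H-v}\cdot\frac1U=\frac1{2H}.$$
The selection probability is the same for all arrangements consistent with this outcome, so the remaining signs are again uniform. A revisit reveals nothing new.

The revealed sequence therefore has the same law under both hypotheses. Given that sequence, the law of the contexts and rewards does not depend on $\sigma$. Every learner thus has average error at least $1/2$. ∎

### E.2 Proof of Proposition 6.2

Let $\varphi$ be smooth and supported in $[-1/2,1/2]^d$, with $\varphi(0)=1$. Put $r=(2K)^{-1/d}$ and
$$f_1(y)=\pm b'r^{s-d/2}\varphi((y-x)/r),$$
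with all other arms zero. For a small constant $b'$, both functions lie in the Sobolev ball.

Their support has measure at most $1/(2K)$, so with probability at least $1/2$ no context falls in it. On that event the learner's observations have the same law under both signs. Under one of the signs, it therefore chooses wrongly at $x$ with probability at least $1/4$. The resulting regret is $b'r^{s-d/2}$, a constant multiple of $K^{-(2s-d)/2d}$. ∎
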